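# Exact Tensor Lifts for Hypergraph Matching without Convexification

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph matching maximizes a polynomial score over assignment matrices. Its relaxations are usually made exact by adding a convex term with a data-dependent weight. The tensor block coordinate ascent scheme of Nguyen, Gautier and Hein first lifts the affinity tensor to a higher order and then adds such a term. In this paper we ask whether lifting alone is enough. We show that every score of order $k$ has a lift of order $6k^2$ which is linear in the affinities, agrees with the score on assignment matrices, and keeps its maximum and minimum over all doubly stochastic matrices. The order does not depend on the number of points, and rounding is lossless. This gives an analogue of the multilinear extension for permutations. We also show that order $2k$ is necessary. If one maximizes the multilinear form of the lift instead, the best worst-case gap at order $m$ is $\Theta(1/m)$.

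## 1. Introduction

Correspondences between two point sets are often estimated by maximizing a score built from pairs or triples of candidate matches [4, 8]. As this problem is NP-hard, one replaces it by a relaxation. Two common choices are to maximize the score over doubly stochastic matrices, and to maximize its multilinear form over several independent matchings. Both can have optima that no matching attains.

The standard remedy is convexity. Maciel and Costeira [9] add a term that is constant on matchings and forces the optimum to a vertex. Zaslavskiy et al. [17] follow a path towards such an objective, and Maron and Lipman [10] identify second order scores that already have the required curvature. For third order scores, Nguyen, Gautier and Hein [13] lift the tensor to order four and add a multiple of $\|x\|_2^4$, which makes the multilinear relaxation exact. Nguyen et al. [14] later removed the lift and kept an added term. They also observed that a large weight on this term tends to stop the ascent.

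On the Boolean cube no such term is needed. The multilinear extension is the expected score under independent rounding, so it is a polynomial with the same degree and range as the score [1]. For permutations, independent rounding violates the constraints. The closest substitute we know is the Birkhoff extension of Nerem et al. [12]. It preserves the range, but it is piecewise linear and has no associated tensor. The sampler of Niazadeh et al. [15] leads to ratios of polynomials whose degree grows with the number of points. For scores of degree one, Birkhoff's theorem gives an extension, which Dafni et al. [3] use to describe the nonnegative functions of degree one on the symmetric group. We know of no range-preserving extension of bounded degree even for quadratic scores.

In this paper we keep the lift of [13] and drop the convex term. We ask whether a linear lift of bounded order can be exact by itself, and obtain the following answers for scores of order $k\ge2$.

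- Over doubly stochastic matrices it can. Order $6k^2$ suffices for every number of points (Theorem 4.1).
- No order below $2k$ suffices (Theorem 5.2). In particular, no lift of third order scores to order four or five is exact for large point sets.
- For the multilinear form no bounded order suffices. The optimal gap at order $m$ is $\Theta(1/m)$, with constants independent of the number of points (Theorems 4.3 and 5.3).

The key step is a random completion of partial matchings whose $k$-edge probabilities are polynomials of bounded degree. We build it from the Jucys–Murphy elements of the symmetric group.

## 2. Hypergraph Matching Formulation

We assume that both sets have $n$ points. Unequal sizes reduce to this case by adding dummy points with zero affinities. Let $M$ be the set of $n\times n$ permutation matrices, which we call matchings, and let $B=\operatorname{conv}M$ be the set of doubly stochastic matrices. We view $x\in M$ both as a vector indexed by edges $e=(i,j)$ and as a bijection $i\mapsto x(i)$ from rows to columns. A partial matching is a set of edges with distinct rows and distinct columns. We write $(y)_r=y(y-1)\cdots(y-r+1)$.

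Fix $k\ge2$. A real symmetric tensor $\mathcal F$ of order $k$ has a multilinear form $F$ and a score
$$S(x)=F(x,\dots,x)=\sum_{e_1,\dots,e_k}\mathcal F_{e_1\dots e_k}\,x_{e_1}\cdots x_{e_k}.$$
We put $\operatorname{osc}S=\max_MS-\min_MS$.

Up to normalization, the lift of [13] multiplies the score by $\frac1n\sum_ex_e$, which equals one on $B$. Multiplying monomials by powers of this factor turns any polynomial of degree at most $d$ into a score of order $d$ with the same values on $B$. We call this homogenization.

**Definition 2.1 (Lift).** A *lift of order $d$* is a linear map $\mathcal F\mapsto\tilde{\mathcal F}$ from symmetric tensors of order $k$ to symmetric tensors of order $d$ such that $\tilde S=S$ on $M$. It is *exact* if, for every $\mathcal F$,
$$\max_{X\in B}\tilde S(X)=\max_{x\in M}S(x).$$
Its *multilinear gap* is the infimum of all $\varepsilon\ge0$ such that, for every $\mathcal F$,
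$$\max_{x^1,\dots,x^d\in M}\tilde F(x^1,\dots,x^d)\le\max_MS+\varepsilon\operatorname{osc}S.$$

An exact lift also preserves the minimum, as one sees from $-\mathcal F$. Allowing negative affinities changes nothing for lifts that send the all-ones tensor to a score constant on $B$, as the lift of [13] does. Without that property, one could treat nonnegative tensors by hiding a penalty whose weight is the sum of their entries.

The following lemma shows that exact lifts come from randomized rounding.

**Lemma 2.2.** *Let $L$ be a linear functional with $L(\mathcal F)\le\max_MS+\varepsilon\operatorname{osc}S$ for all $\mathcal F$. Then there are probability distributions $\mu_\pm$ on $M$ such that*
$$L(\mathcal F)=(1+\varepsilon)\,\mathbb E_{\mu_+}S-\varepsilon\,\mathbb E_{\mu_-}S\qquad\text{for all }\mathcal F.$$

**Proof:** Let $K=\operatorname{conv}\{x^{\otimes k}:x\in M\}$. The assumed upper bound equals $(1+\varepsilon)\max_MS-\varepsilon\min_MS$. This is the support function of the polytope $(1+\varepsilon)K-\varepsilon K$, so $L$ lies in that polytope. ∎

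## 3. Mathematical Foundations for Exact Lifts

We need to round $X\in B$ to a random matching so that vertices are left unchanged and the probability of any $k$ edges is a polynomial in $X$ of bounded degree. We first round to a partial matching and then complete it.

### 3.1. Rounding to a Partial Matching

Let $X$ be doubly substochastic, that is, nonnegative with row and column sums at most one. Each row $i$ picks column $j$ with probability $X_{ij}$, and each column $j$ picks row $i$ with probability $X_{ij}$. With the remaining probability they pick nothing. All picks are independent. Let $P$ consist of the edges whose two ends pick each other. Proposal rules of this kind are standard in distributed matching [6].

**Lemma 3.1.** *The set $P$ is a partial matching, and $P=X$ if $X\in M$. If $g$ is a polynomial of degree at most $r$, then $\mathbb E\,g(P)$ is a polynomial in $X$ of degree at most $2r$.*

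**Proof:** The first two claims are immediate. For a set $T$ of edges, $\mathbb E\prod_{e\in T}P_e$ equals $\prod_{e\in T}X_e^2$ if $T$ is a partial matching, and zero otherwise. Since $P_e^2=P_e$, this covers all monomials. ∎

The difficulty is the completion. If $P$ has $N$ edges, a uniform completion joins a given free row to a given free column with probability $1/(n-N)$. This is not a polynomial of bounded degree. We therefore follow the completion by a shuffle that hides it from every set of $k$ edges.

### 3.2. A Shuffle That Hides the Completion

Throughout this subsection we assume $n>3k^2$ and $N\ge(k-1)^2$. We label the columns so that the matched ones are $U=\{1,\dots,N\}$ and the free ones are $J=\{N+1,\dots,n\}$.

The Jucys–Murphy elements of the group algebra $\mathbb R[S_n]$ are the sums of transpositions $Y_t=\sum_{a<t}(a\ t)$. We use the following classical facts [7, 16].

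1. The $Y_t$ commute.
2. The irreducible representation of shape $\lambda$ has a basis $v_{\mathsf T}$ indexed by standard tableaux. One has $Y_tv_{\mathsf T}=c_{\mathsf T}(t)v_{\mathsf T}$, where $c_{\mathsf T}(t)$ is the column index minus the row index of the box containing $t$. If $t$ and $t+1$ lie in the same row, then $(t\ t{+}1)$ fixes $v_{\mathsf T}$.
3. By Young's rule, the permutation representation $W$ on $k$-tuples of distinct columns contains only shapes with at most $k$ boxes outside the first row.

For $A=\sum_gA(g)\,g$ we write $A[\mathbf a\to\mathbf b]=\sum_{g:\,g\mathbf a=\mathbf b}A(g)$ for its matrix entries on $W$. Define
$$q(y)=\prod_{z=2-k}^{k}(y+z),\qquad A_z=\prod_{t=N+1}^n\frac{z+Y_t}{z+t-1},$$
$$R=\prod_{t=N+1}^n\frac{q(Y_t)}{q(t-1)}=\prod_{z=2-k}^kA_z. \tag{1}$$
All denominators are positive because $N\ge k-1$. The next three lemmas give the properties of $R$ that we need.

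**Lemma 3.2.** *The coefficients of $R$ form a probability distribution on $S_n$.*

**Proof:** We have
$$q(Y_t)=Y_t\,(Y_t+k-1)\,(Y_t+k)\prod_{c=1}^{k-2}(Y_t^2-c^2).$$
The element $Y_t^2$ has nonnegative coefficients, and the coefficient of the identity is $t-1\ge N>c^2$. Hence every factor has nonnegative coefficients. The coefficients of $q(Y_t)$ sum to $q(t-1)$. ∎

**Lemma 3.3.** *For every permutation $s$ supported on $J$, one has $R[s\mathbf a\to\mathbf b]=R[\mathbf a\to\mathbf b]$.*

**Proof:** In a shape occurring in $W$, a box outside the first row has column index minus row index in $\{-k,\dots,k-2\}$. These are exactly the roots of $q$. Thus $Rv_{\mathsf T}=0$ unless all of $N+1,\dots,n$ lie in the first row of $\mathsf T$. In that case $v_{\mathsf T}$ is fixed by every permutation supported on $J$.

It follows that $s^{-1}R=R$ on $W$. The $Y_t$ act on $W$ by commuting symmetric matrices, so $R$ is symmetric. Transposing gives $Rs=R$. ∎

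The *type* of a list of columns records which entries coincide and which lie in $U$.

**Lemma 3.4.** *For fixed $n$ and a fixed type of $(\mathbf a,\mathbf b)$, the entry $R[\mathbf a\to\mathbf b]$ is a polynomial in $N$ of degree at most $k(2k-1)$.*

**Proof:** We first compute the entries of $A_z$. Call a permutation admissible if each of its cycles contains at most one point of $U$. Let $\beta(g)$ count the cycles of $g$ that contain none. Then
$$\prod_{t=N+1}^n(z+Y_t)=\sum_{g\text{ admissible}}z^{\beta(g)}g. \tag{2}$$
Indeed, the term $z$ adds $t$ as a new cycle, and the term $(a\ t)$ inserts $t$ next to $a$ in an existing cycle. Every admissible permutation arises exactly once. For $N=0$ this is Jucys's identity [7]. The total weight in (2) is $Z(N,n)=\prod_{t=N}^{n-1}(z+t)$.

The $k$ arcs $a_s\to b_s$ split the columns into cycles and $n-k$ paths, where an isolated point counts as a path. If one component contains two points of $U$, then $A_z[\mathbf a\to\mathbf b]=0$.

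Otherwise, let $\gamma$ of these cycles meet $U$ and let $\beta$ of them avoid it. Permutations containing the arcs correspond to permutations of the $n-k$ paths, of which $N-\gamma$ meet $U$. Hence
$$A_z[\mathbf a\to\mathbf b]=z^\beta\,\frac{Z(N-\gamma,n-k)}{Z(N,n)}=z^\beta\,\frac{(z+N-1)_\gamma}{(z+n-1)_k}. \tag{3}$$
For a fixed type, this is a polynomial in $N$ of degree at most $\gamma$.

By (1), $R[\mathbf a\to\mathbf b]$ is a sum over chains $\mathbf a=\mathbf c^0,\mathbf c^1,\dots,\mathbf c^{2k-1}=\mathbf b$ of products of such entries. Group the chains by type. Suppose that $(\mathbf a,\mathbf b)$ uses $n_1$ points of $U$ and $n_2$ points of $J$, and that the chain uses $p_1$ and $p_2$ further points of these sets. The number of chains of this type is
$$(N-n_1)_{p_1}\,(n-N-n_2)_{p_2}.$$

Let $\gamma_l$ be the value of $\gamma$ in step $l$, and let $r_l$ count the entries of $\mathbf c^l$ that have not occurred earlier in the chain. Each cycle of step $l$ passes through an entry shared by $\mathbf c^{l-1}$ and $\mathbf c^l$, so $\gamma_l+r_l\le k$. Moreover $p_1+p_2\le\sum_lr_l$. Each type therefore contributes a polynomial of degree at most $\sum_l(\gamma_l+r_l)\le k(2k-1)$. ∎

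### 3.3. Completion with Polynomial Probabilities

**Proposition 3.5.** *For every $n$, one can assign to each partial matching $P$ a random matching $u_P$ such that:*

1. *$u_P=P$ whenever $P\in M$.*
2. *For every score $S$ of order $k$, the function $P\mapsto\mathbb E\,S(u_P)$ is a polynomial of degree at most $3k^2$ in the entries of $P$. Its coefficients depend linearly on $S$.*

**Proof:** If $n\le3k^2$, let $u_P=P$ for $P\in M$, and let $u_P$ be the identity otherwise. The indicator of $P=x$ is the monomial $\prod_iP_{i,x(i)}$ of degree $n$, which proves the claim.

Let $n>3k^2$, and put
$$N=\sum_eP_e,\qquad w(N)=\frac{(N)_{(k-1)^2}}{(n)_{(k-1)^2}}\in[0,1].$$
With probability $1-w(N)$, let $u_P$ be uniform on $M$. Otherwise $N\ge(k-1)^2$. In that case extend $P$ to any matching $\hat P$, draw $\rho$ from $R$, and put $u_P=\rho\circ\hat P$. If $N=n$, then $w(N)=1$ and $R$ is the identity, which gives the first statement.

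On $M$, every score is a linear combination of indicators of events $u(\mathbf i)=\mathbf j$, where $\mathbf i$ and $\mathbf j$ are $k$-tuples of distinct rows and distinct columns. Indeed, a monomial is zero or the indicator of at most $k$ compatible edges, and indicators of fewer edges are sums of indicators of $k$ edges. It therefore suffices to consider
$$\Pr[u_P(\mathbf i)=\mathbf j]=\frac{1-w(N)}{(n)_k}+w(N)\,R[\hat P(\mathbf i)\to\mathbf j]. \tag{4}$$

Let $\tau(P)$ record the following data for $s=1,\dots,k$:

- whether row $i_s$ is free, matched outside $\mathbf j$, or matched to an entry of $\mathbf j$, and in the last case to which one;
- whether column $j_s$ is free.

The indicator $\mathbf 1_\tau(P)$ of each value of $\tau$ is a product of $2k$ affine functions of $P$.

Two completions of $P$ differ by a permutation of the free columns. By Lemma 3.3, the value of (4) does not depend on the completion, so we may evaluate it using one adapted to $(\mathbf i,\mathbf j)$. Match the first free row of $\mathbf i$ to the first free column of $\mathbf j$, the second to the second, and so on until one list is exhausted. Any remaining free rows of $\mathbf i$ then go to free columns outside $\mathbf j$.

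With this choice, $\tau(P)$ determines the type of $(\hat P(\mathbf i),\mathbf j)$. Lemma 3.4 gives polynomials $g_\tau$ of degree at most $k(2k-1)$ such that the last term of (4) equals
$$w(N)\sum_\tau\mathbf 1_\tau(P)\,g_\tau(N).$$
This identity also holds for $N<(k-1)^2$, where $w(N)=0$. The degree in $P$ is at most $(k-1)^2+2k+k(2k-1)\le3k^2$. ∎

## 4. Exact Lifts for Hypergraph Matching

### 4.1. An Exact Lift via Randomized Rounding

Algorithm 1 combines the two stages. It does not use the affinities.

> **Algorithm 1: Rounding with polynomial probabilities**
>
> **Input:** a doubly substochastic $n\times n$ matrix $X$, with $n>3k^2$
> **Output:** a matching $u\in M$
>
> 1. Let all rows and columns pick partners according to $X$. Let $P$ be the set of mutual picks, and put $N=|P|$.
> 2. With probability $1-w(N)$, **return** a uniformly random matching.
> 3. Extend $P$ to any matching $\hat P$.
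> 4. Draw $\rho$ from $R$ and **return** $\rho\circ\hat P$.

For $n\le3k^2$, steps 2–4 are replaced by the first rule in the proof of Proposition 3.5.

**Theorem 4.1.** *Let $k\ge2$, let $n$ be arbitrary, and put $p_S(X)=\mathbb E\,S(u)$, where $u$ is the output of Algorithm 1. Then:*

1. *$p_S$ is a polynomial of degree at most $6k^2$, depends linearly on $S$, and equals $S$ on $M$.*
2. *$\min_MS\le p_S(X)\le\max_MS$ for every doubly substochastic $X$. Hence the homogenization $\tilde S$ of $p_S$ is an exact lift of order $6k^2$.*
3. *A matching $u$ with $S(u)\ge p_S(X)$ can be found deterministically in $n^{O(k^2)}$ arithmetic operations.*

**Proof:** The first statement follows from Proposition 3.5 and Lemma 3.1. The second holds because $p_S(X)$ is an average of values of $S$ on $M$.

For the third, fix the random choices one at a time without decreasing the conditional expectation of $S(u)$. The polynomial of Proposition 3.5 has $n^{O(k^2)}$ monomials, and its coefficients are computable from (3) and (4). After some picks in step 1 have been fixed, the expectation of each monomial is still zero or a product of row and column probabilities.

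Once $P$ is fixed, the factorization in Lemma 3.2 writes $\rho$ as a product of $O(kn)$ independent permutations, each with at most $n^2$ possible values. The uniform distribution has the similar factorization $\prod_{t=1}^n(1+Y_t)/t$. The remaining conditional expectations are thus computed by multiplying matrices on $W$, which has dimension $(n)_k$. ∎

In the language of [3], every function $S_n\to[0,1]$ of degree $k$ extends to a polynomial $B\to[0,1]$ of degree at most $6k^2$.

### 4.2. Ascent via Linear Assignment Problems

A matching $x$ is *stationary* for a polynomial $p$ if $\langle\nabla p(x),y-x\rangle\le0$ for all $y\in M$. This is tested by one linear assignment problem. On the cube, the stationary vertices of the multilinear extension are those that no single flip improves. A variant of our lift has the corresponding property.

For $x\in M$, let $x^{i\to j}$ be obtained by giving column $j$ to row $i$ and column $x(i)$ to the former partner of $j$.

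**Proposition 4.2.** *There is an exact lift $\hat S$ of order $18(k+1)^2+1$ such that, for all $x,y\in M$,*
$$\langle\nabla\hat S(x),y-x\rangle=\frac1n\sum_i\big(S(x^{i\to y(i)})-S(x)\big).$$
*In particular, $x$ is stationary if and only if no exchange of two partners increases $S$.*

**Proof:** The function
$$S_{ij}(u)=S(u^{i\to j})=\sum_{j'}u_{ij'}\,S\big((j\ j')\circ u\big)$$
has degree at most $k+1$. Apply $\phi(t)=3t^2-2t^3$ to each entry of $X\in B$. The number $\phi(X_{ij})$ is the probability that at least two of three independent picks of row $i$ equal $j$. These events are disjoint for different $j$, and the same argument applies to columns. Hence $\phi(X)$ is doubly substochastic.

Using Theorem 4.1 for order $k+1$, let $\hat S$ be the homogenization of
$$\frac1n\sum_{i,j}X_{ij}\,p_{S_{ij}}(\phi(X)).$$
On $B$ this is an average of values of $S$, and on $M$ it equals $S$. The gradient formula follows from $\phi'(0)=\phi'(1)=0$. If no exchange improves $x$, every term in that formula is nonpositive. If an exchange $y$ improves $x$, the formula gives $\frac2n(S(y)-S(x))>0$. ∎

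**Discussion:** Convexification behaves differently. Consider the form $F^4_\alpha$ of [13] for a nonzero, nonnegative tensor $\mathcal F^3$, with the prescribed weight $\alpha=3\|\mathcal F^4\|_2$. Here $\|\cdot\|_2$ is the Frobenius norm. The lifted tensor is a sum of four nonnegative tensors of norm $n\|\mathcal F^3\|_2$, so $\alpha\ge6n\|\mathcal F^3\|_2$. If $x,y\in M$ differ in $h\ge1$ rows, then
$$F_\alpha^4(x,x,x,y)-F^4_\alpha(x,x,x,x)=3nF^3(x,x,y-x)-\alpha nh\le3n^2\|\mathcal F^3\|_2\big(\sqrt{2h}-2h\big)<0.$$
Thus every matching is stationary for that form, which is consistent with the stalling reported in [13, 14].

### 4.3. The Multilinear Form of the Lift

Homogenizing to a still higher order makes the multilinear relaxation nearly exact, uniformly in $n$.

**Theorem 4.3.** *Let $d=6k^2$ and $m\ge16d^4$. Let $\tilde F^m$ be the multilinear form of the homogenization of $p_S$ to order $m$. For all $x^1,\dots,x^m\in M$ with mean $\bar x$,*
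$$\big|\tilde F^m(x^1,\dots,x^m)-p_S(\bar x)\big|\le\frac{8d^4}{m}\operatorname{osc}S.$$
*In particular, this lift has multilinear gap at most $8d^4/m$ for every $n$.*

**Proof:** After subtracting a constant we may assume $|p_S|\le\frac12\operatorname{osc}S$ on $B$. Let $\Delta\subset\mathbb R^m$ be the probability simplex, let $\|\cdot\|$ be the supremum norm on $\Delta$, and put $p(\lambda)=p_S(\sum_s\lambda_sx^s)$. The Bernstein operator
$$(\Lambda g)(\lambda)=\sum_{|\alpha|=m}\binom m\alpha\lambda^\alpha g(\alpha/m)$$
is the expectation of $g$ at the mean of $m$ independent vertices drawn from $\lambda$. It maps the polynomials of degree at most $d$ on $\Delta$ to themselves.

Markov's inequality states that a polynomial $f$ of degree at most $d$ satisfies $|f'|\le2d^2\max|f|$ on $[0,1]$. Applying it on the segments from $\xi$ to $a$ and from $\xi$ to $b$ gives $|Dg(\xi)[a-b]|\le4d^2\|g\|$ for $\xi,a,b\in\Delta$. A second application gives
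$$|D^2g(\xi)[a-b,a-b]|\le16d^4\|g\|.$$

Write $\lambda$ as the mean of $m$ copies of itself, and replace the copies by random vertices one at a time. In each step the linear Taylor term has mean zero, and the remainder is at most $8d^4\|g\|/m^2$. Therefore
$$\|\Lambda g-g\|\le\frac{8d^4}{m}\|g\|\le\frac12\|g\|.$$
So there is a polynomial $g$ with $\Lambda g=p$ and $\|g\|\le2\|p\|$. It satisfies $\|g-p\|\le8d^4\operatorname{osc}S/m$.

Finally, expand $p(\lambda)=\tilde F^m(\sum_s\lambda_sx^s,\dots,\sum_s\lambda_sx^s)$ and compare its coefficient of $\lambda_1\cdots\lambda_m$ with that of $\Lambda g$. This gives $\tilde F^m(x^1,\dots,x^m)=g(\frac1m,\dots,\frac1m)$, and the claim follows. ∎

## 5. Lower Bounds

Averaging a lift over all relabelings of rows and columns preserves exactness and does not increase the multilinear gap. We therefore assume that lifts commute with relabelings. Both lower bounds use the following consequence of symmetrization [11].

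**Lemma 5.1.** *Let $g:\{0,1\}^r\to[-C,C]$ be a symmetric function of degree at most $d$. If $\xi$ has $h$ ones, then $g(\xi)-g(0)=O(1/r)$, with a constant depending only on $d$, $h$ and $C$.*

**Proof:** We have $g(\xi)=G(\sum_i\xi_i)$ for a polynomial $G$ of degree at most $d$. For $r\ge d$, the polynomial $y\mapsto G(y\lfloor r/d\rfloor)$ is bounded by $C$ at $y=0,\dots,d$. Its coefficients are thus bounded in terms of $C$ and $d$. Evaluate it at $y=h/\lfloor r/d\rfloor$. ∎

### 5.1. The Order of an Exact Lift

**Theorem 5.2.** *For every $k\ge2$ and all sufficiently large $n$, no lift of order $d<2k$ is exact.*

**Proof:** Suppose that such a lift is exact. By Lemma 2.2, each $X\in B$ has a distribution on $M$ with $\tilde S(X)=\mathbb E_XS$ for all scores $S$ of order $k$.

Put $\ell=2d+4$ and $r=\lfloor n/\ell\rfloor$. For $t\in[0,1]^r$, let $X(t)$ have diagonal blocks $(1-t_s)I+t_sC$, where $C$ is the cyclic shift of size $\ell$. Fill the remaining rows with the identity. In each block, the edges of $I$ and $C$ form a cycle of length $2\ell$. Let $\eta_s(u)\in[0,1]$ be the fraction of rows of block $s$ that $u$ matches off this cycle. This function is affine in $u$.

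*Step 1: if $t_s=\frac12$, then $\mathbb E_{X(t)}\eta_s\ge1/(5\ell)$.*

Choose opposite rows $i,i'$ on the cycle. Let $e$ be a cycle edge at $i$, and let $f_0,f_1$ be the two cycle edges at $i'$. We claim that $\Pr[e,f_0\in u]=\Pr[e,f_1\in u]$. Both sides are values at $X(t)$ of polynomials of degree $d$, and only monomials in the support of $X(t)$ contribute.

Given such a monomial, number the cycle edges outwards from $i'$ in both directions. Let $c\ge2$ be the least number such that neither edge numbered $c$ occurs in the monomial. Then $c\le d+2$. Reflect about $i'$ the vertices at distance less than $c$ from it, and fix all other vertices.

This relabeling fixes $e$ and exchanges $f_0$ with $f_1$. It maps the monomial to one with the same value at $X(t)$ and the same $c$. We obtain an involution on the contributing monomials which matches the coefficients of the two polynomials, proving the claim.

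The same argument applies at $i$. So the four choices of one cycle edge at $i$ and one at $i'$ have a common probability $\theta$. Put $\delta=\Pr[\eta_s>0]$. When $\eta_s=0$, the matching equals $I$ or $C$ on the block. Hence $4\theta\ge1-\delta$, while a pair with one edge from $I$ and one from $C$ gives $\theta\le\delta$. Thus $\delta\ge\frac15$, and $\mathbb E_{X(t)}\eta_s\ge\delta/\ell$.

*Step 2: the degree is too small.*

The function $g(t)=\mathbb E_{X(t)}[\eta_1\cdots\eta_k]$ is a polynomial of degree at most $d$. Put $g_0(t_1,\dots,t_k)=g(t_1,\dots,t_k,0,\dots,0)$.

Let $t\in\{0,\frac12,1\}^k$ have some $t_s\in\{0,1\}$. Then $0\le g_0(t)\le\mathbb E_{X(t,0,\dots,0)}\eta_s$. Replacing every $\frac12$ by $0$ gives a vertex, at which this expectation is zero. The expectation is symmetric in the blocks other than $s$ that have parameter zero at this vertex. Lemma 5.1 therefore gives $g_0(t)=O(1/r)$.

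Since $d<2k$, every monomial of $g_0$ has degree at most one in some variable. Applying $f\mapsto f(0)-2f(\frac12)+f(1)$ in all $k$ variables thus annihilates $g_0$. It follows that
$$g_0(\tfrac12,\dots,\tfrac12)=O(1/r). \tag{5}$$

Now fix $h\ge k$, and let $t^*$ have its first $h$ entries equal to $\frac12$ and the others zero. By Lemma 5.1 and (5), $g(t^*)=O(1/r)$. Let $\bar\eta$ be the mean of $\eta_1,\dots,\eta_h$. All products of $k$ distinct such variables have expectation $g(t^*)$. Expanding $\bar\eta^k$ and using Jensen's inequality and Step 1, we get
$$g(t^*)\ge\mathbb E_{X(t^*)}\bar\eta^k-\frac{k^2}{h}\ge(5\ell)^{-k}-\frac{k^2}{h}.$$
Choosing first $h$ and then $n$ large gives a contradiction. ∎

### 5.2. The Multilinear Gap

**Theorem 5.3.** *Fix $k\ge2$ and $m$. If, for infinitely many $n$, some lift of order $m$ has multilinear gap at most $\varepsilon$, then*
$$\varepsilon\ge\frac{4}{\pi^2m}.$$

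**Proof:** Group the rows into $r=\lfloor n/2\rfloor$ sites $\{2i-1,2i\}$, and give each site a pattern $a_i\in\{0,1\}^m$. Let $x^s$ be the identity matching with the partners at site $i$ exchanged whenever the $s$-th bit of $a_i$ is one. By Lemma 2.2, evaluating the lift at $(x^1,\dots,x^m)$ is a functional
$$L=(1+\varepsilon)\mathbb E_{\mu_+}-\varepsilon\mathbb E_{\mu_-}.$$

Put $\omega_i(u)=u_{2i-1,2i}$. Let $Q(a,b)$ be the value of $L(\omega_1\omega_2)$ when the first two patterns are $a,b$ and all others are zero. When all $x^s$ coincide, $L$ is evaluation at that matching. Hence
$$Q(\mathbf1,\mathbf1)=1,\qquad Q(\mathbf0,\mathbf1)=Q(\mathbf1,\mathbf0)=Q(\mathbf0,\mathbf0)=0. \tag{6}$$

By multilinearity, $Q$ is affine in each pair of $s$-th bits jointly. So if $a,b$ are independent vectors of independent Bernoulli$(p)$ bits, then
$$\mathbb E\,Q(a,a)=\mathbb E\,Q(a,b). \tag{7}$$

Now choose $h$ sites for each of the $2^m$ patterns, and give all other sites the pattern zero. For distinct chosen sites $i,j$ we have
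$$L(\omega_i\omega_j)=Q(a_i,a_j)+O(1/r).$$
To see this, take the nonzero patterns one at a time and reset them to zero outside $i,j$. Each reset is covered by Lemma 5.1 with degree $m$.

Let $v_a\in[0,1]$ be the mean of $\omega_i$ over the $h$ chosen sites with pattern $a$. Then $L(v_av_b)=Q(a,b)+o(1)$. Here and below, $o(1)$ vanishes as first $n$ and then $h$ tend to infinity.

Let $\|\cdot\|$ be the $L^2$ norm of the measure $(1+\varepsilon)\mu_+$, and put $\bar v(p)=\mathbb E_av_a$. By (7), uniformly in $p$,
$$\mathbb E_a\|v_a-\bar v(p)\|^2=\varepsilon\,\mathbb E_{\mu_-}\operatorname{Var}_a(v_a)+o(1)\le\frac\varepsilon4+o(1).$$
As in the Cramér–Rao inequality [2], we use the identity
$$\bar v'(p)=\frac{\mathbb E_a\big[(v_a-\bar v(p))(|a|-mp)\big]}{p(1-p)},$$
where $|a|$ is the number of ones in $a$. Cauchy–Schwarz gives
$$\|\bar v'(p)\|^2\le\frac{m\,(\varepsilon/4+o(1))}{p(1-p)}.$$
Since $\int_0^1(p(1-p))^{-1/2}dp=\pi$, we obtain $\|v_{\mathbf1}-v_{\mathbf0}\|^2\le\pi^2m\varepsilon/4+o(1)$. On the other hand, (6) gives
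$$\|v_{\mathbf1}-v_{\mathbf0}\|^2\ge L\big((v_{\mathbf1}-v_{\mathbf0})^2\big)=1-o(1).$$
Comparing the two bounds finishes the proof. ∎

## 6. Conclusion and Outlook

Lifting alone makes the doubly stochastic relaxation of hypergraph matching exact, at an order independent of the number of points. For the multilinear form it leaves a gap of order $1/m$. So the exactness obtained in [13] cannot be reproduced by any linear lift of bounded order.

We have not determined the least exact order, which for large $n$ lies between $2k$ and $6k^2$. The lifts are also too large to store, and we have not tested them numerically. However, Algorithm 1 samples from the underlying distribution in $O(n^2)$ operations for fixed $k$, so it may be useful in stochastic ascent methods such as those developed for the multilinear extension [1, 5].
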